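# A Simpler Dynamic Streaming Algorithm for ε-Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chan [SoCG 2016] proved that, in any constant dimension $d$, an ε-kernel of a multiset of $U^{O(1)}$ points in $[U]^d$ can be maintained under insertions and deletions with $\mathrm{poly}(1/\varepsilon,\log U)$ space and time. The algorithm is Monte Carlo, and the updates must be independent of its random choices. His theorem gives two sets of bounds, from two different sketches. We give a short, self-contained proof, in the same model, in which one sketch meets both sets of bounds. One random weight per point replaces the hierarchy of random samples, and a variance test certifies the answer. The sketch also answers quadratic queries, so we obtain a kernel of size $O((1/\varepsilon)^{(d-1)/2})$ without running an offline kernel algorithm.

**Keywords and phrases** coresets, turnstile streams, polynomial method, precision sampling

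## 1 Introduction

Let $S$ be a finite point set in a constant dimension $d$. Its *width* along a vector $\xi$ is $w(S,\xi)=\max_{s,t\in S}\xi\cdot(s-t)$. Following Agarwal, Har-Peled, and Varadarajan [1], we call $Q\subseteq S$ an *ε-kernel* if $w(Q,\xi)\ge(1-\varepsilon)w(S,\xi)$ for every $\xi$. Kernels of size $O((1/\varepsilon)^{(d-1)/2})$ always exist, and they yield approximations for the width, the smallest enclosing cylinder, the smallest bounding box, and many other problems.

We work in the *dynamic streaming* model, with the conventions of Chan [7]. Points of $[U]^d=\{0,\dots,U-1\}^d$ are inserted and deleted. A point may have several copies, but never a negative number, and at most $n\le U^{O(1)}$ copies are present in total. The updates are independent of the algorithm's random choices. A *query* asks for a kernel of the current set, and error probabilities are per query. Space and time are measured on a RAM with $\Theta(\log U)$-bit words, after a one-time initialization.

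**Chan's method.** Andoni and Nguyen [3] approximated the width in this model by replacing a maximum with a sum of high powers. A kernel requires more: we must find an input point, or *witness*, that nearly attains the maximum. Chan [7] finds one by keeping $O(\log n)$ random samples of different densities. A pigeonhole argument over scales shows that, in some sample, a nearly extreme point is likely to dwarf all the others. He detects this event by comparing two power sums, and recovers the point by rounding a quotient.

He then stores the sums in two ways: as polynomials, which saves space, and as counters modulo small primes, which saves update time. Finally, he makes the point set fat, finds witnesses in $O((1/\varepsilon)^{d-1})$ directions, and passes them to an offline kernel algorithm. The result is his main theorem [7, Theorem 6], shown in the first two rows below. We know of no other proof of it. A factor $O(\log(1/\delta\varepsilon))$ is omitted from every entry, where $\delta$ is the error probability.

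| | space | update time | query time |
|---|---|---|---|
| [7], first sketch | $\varepsilon^{-d-1-o(1)}\log^{2d+3+o(1)}U$ | same as space | $\varepsilon^{-2d-1-o(1)}\log^{2d+3+o(1)}U$ |
| [7], second sketch | $\varepsilon^{-d-1}\frac{\log^{3d+4}U}{\log\log U}$ | $\varepsilon^{-1}\frac{\log^3U}{\log\log U}$, expected | $\varepsilon^{-2d}\frac{\log^{3d+4}U}{\log\log U}$ |
| Theorem 4 | $\varepsilon^{-d-1}\log^{2d+3+o(1)}U$ | $\varepsilon^{-1}\frac{\log^3U}{\log\log U}$, worst case | $\varepsilon^{-(3d+1)/2}\log^{2d+3+o(1)}U$ |

**Our method.** We prove the third row, which implies the other two for every $d\ge1$. We keep the power sums of [3]. From [7] we keep the reduction to a witness oracle, the rounding of a quotient, and the counters modulo primes. The proof becomes simpler in four places.

1. *There are no sample levels or scales.* Each point gets one heavy-tailed random weight. With constant probability, a nearly extreme point then carries almost all of the weighted power sum.
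2. *One identity handles both rounding and certification.* If a random integer vector has variance below $1/4$, its mean rounds to one of its values. Multiple copies of a point do not disturb this test.
3. *There is only one sketch.* We round the digits of the witness in base $\lceil\log U\rceil$. This requires much weaker domination than rounding the whole point, so lower powers suffice. The counters then meet the better space bound, and neither stored polynomials nor fast multiplication are needed.
4. *There is no offline kernel algorithm.* The counters handle quadratic functions as easily as linear ones. We can therefore ask for nearest neighbors, and the answers already form a kernel of the desired size.

The only outside facts used are the Chinese remainder theorem, Chebyshev's estimates for primes, and the pairwise independence of a random affine function modulo a prime.

**Sources of the ideas.** The ingredients have precedents; our contribution is their combination. Scaling by inverse uniform variables is the *precision sampling* of Andoni, Krauthgamer, and Onak [2] and of Jowhari, Sağlam, and Tardos [11]. Mahabadi et al. [12] applied it to values specified only after the stream ends, as ours are. Ganguly [10] used zero variance to test whether a stream contains a single distinct item, and our test is a robust version of his. Cormode and Muthukrishnan [8] identify a dominant item digit by digit. Our fattening step is a variant of that of Barequet and Har-Peled [4]. Taking nearest neighbors of a surrounding $\sqrt\varepsilon$-net goes back to Dudley [9] and to Bronshteyn and Ivanov [5], and was used for kernels in [1, 6, 13].

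## 2 An Oracle for Approximate Maximizers

Let $S$ be the set of distinct points currently present, and let $c_s\in\{1,\dots,n\}$ be the number of copies of $s\in S$. Logarithms are binary, $U\ge4$, and $\varepsilon,\delta\in(0,1/2]$.

We may assume that $1/\varepsilon\le U^{O(1)}$. Indeed, if $1/\varepsilon>U^{2d}$, we meet all the claimed bounds by keeping a counter for each of the $U^d<\varepsilon^{-1/2}$ grid points and reporting all of $S$ (or its two extremes, if $d=1$).

▶ **Problem 1.** *Under insertions and deletions, support the following query. Given a $d$-variate polynomial $f$ of degree at most 2 with $O(\log U)$-bit integer coefficients, report "zero" if $f$ vanishes on $S$. Otherwise, find $s\in S$ with $|f(s)|\ge(1-\varepsilon)\max_{t\in S}|f(t)|$.*

### 2.1 Isolating a Witness by Random Weights

Fix a prime $N$ with $\max\{16n,U\}\le N\le U^{O(1)}$. Choose $r_0\in[N]$ and $r\in[N]^d$ uniformly and independently, and give each $s\in[U]^d$ the weight

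$$\rho_s=\left\lfloor\frac{N}{1+((r_0+r\cdot s)\bmod N)}\right\rfloor .$$

The denominators are pairwise independent and uniform in $\{1,\dots,N\}$. Hence the weights are pairwise independent, and $\Pr[\rho_s\ge x]=\lfloor N/\lceil x\rceil\rfloor/N$ for $x>0$. In particular,

$$\Pr[\rho_s\ge x]\le\frac1x\quad(x>0),\qquad\qquad\Pr[\rho_s\ge x]\ge\frac1{4x}\quad(1\le x\le N).\tag{1}$$

▶ **Lemma 1.** *Fix $k\ge2$ and nonnegative numbers $(a_s)_{s\in S}$, not all zero. With probability at least $1/128$, some $s\in S$ satisfies*

$$a_s\ge(2n)^{-k}\max_{t\in S}a_t\qquad\text{and}\qquad\sum_{t\ne s}\rho_t^ka_t<2^{-k}\rho_s^ka_s .$$

**Proof.** Scale so that the numbers $y_s=a_s^{1/k}$ sum to 1. Fix any $s$ with $y_s\ge1/(2n)$. It satisfies the first inequality.

By (1), we have $\rho_sy_s\ge8$ with probability at least $y_s/32$. Condition on this event. Every other weight $\rho_t$ keeps its distribution, so

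$$\mathrm E\big[\min\{\rho_ty_t,4\}^2\big]=\int_0^4 2x\Pr[\rho_ty_t\ge x]\,dx\le8y_t .$$

By Markov's inequality, $\sum_{t\ne s}\min\{\rho_ty_t,4\}^2<16$ with conditional probability at least $1/2$. In that case $\rho_ty_t<4$ for all $t\ne s$, and

$$\sum_{t\ne s}(\rho_ty_t)^k<4^{k-2}\cdot16\le2^{-k}(\rho_sy_s)^k .$$

Thus $s$ satisfies the second inequality with probability at least $y_s/64$. No two points can satisfy it at once, so these probabilities add. The values $y_s\ge1/(2n)$ sum to at least $1/2$, and the lemma follows. ◀

### 2.2 Recovering the Witness by a Variance Test

Let $b=\lceil\log U\rceil$. Let $v(s)\in[b]^m$ list the base-$b$ digits of all the coordinates of $s$, where $m=d\lceil\log_bU\rceil=\Theta(\log U/\log\log U)$. Set

$$k=\lceil\log(4mb^2)\rceil=O(\log\log U),\qquad p=2\left\lceil\frac{(k+1)\ln(2n)}{\varepsilon}\right\rceil .$$

For a query $f$, give each $s\in S$ the mass $z_s=c_s\rho_s^kf(s)^p\ge0$. We compute the mean and variance of the digit vector under these masses.

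**Algorithm 1:**

1. $(A,B,C)=\sum_{s\in S}z_s\cdot\big(1,\ v(s),\ \|v(s)\|^2\big)$
2. if $A=0$ then return "zero"
3. $V=C/A-\|B/A\|^2$
4. if $V<1/4$ then round each entry of $B/A$ to the nearest integer and return the point with these digits

▶ **Lemma 2.** *Fix $S$ and $f$.*

(a) *Algorithm 1 returns "zero" exactly when $f$ vanishes on $S$, and any point that it returns lies in $S$.*

(b) *If $f$ does not vanish on $S$, then with probability at least $1/128$ it returns a point $s$ with $|f(s)|\ge(1-\varepsilon)\max_{t\in S}|f(t)|$.*

**Proof.** Clearly $A=0$ exactly when $f$ vanishes on $S$. Otherwise, expanding the square gives, for every $x\in\mathbb R^m$,

$$\sum_{t\in S}\frac{z_t}{A}\,\|v(t)-x\|^2=V+\|x-B/A\|^2.\tag{2}$$

For (a), put $x=B/A$. This shows that $V\ge0$. It also shows that if $V<1/4$, then some $v(t)$ with $t\in S$ is at distance less than $1/2$ from $B/A$, and rounding recovers it.

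For (b), let $s$ be the point given by Lemma 1 for $a_t=c_tf(t)^p$, and put $x=v(s)$. The left side of (2) is less than $2^{-k}mb^2\le1/4$. So both terms on the right are less than $1/4$, and the algorithm returns $s$. Moreover, $nf(s)^p\ge a_s\ge(2n)^{-k}\max_tf(t)^p$. The approximation factor is therefore at least $(2n)^{-(k+1)/p}\ge e^{-\varepsilon}\ge1-\varepsilon$. ◀

### 2.3 The Sketch via Chinese Remainders

It remains to evaluate line 1 for a polynomial that is unknown during the updates. As in [7], we use the fact that $f(s)\bmod q$ depends only on $s\bmod q$.

▶ **Theorem 3.** *For constant $d$, Problem 1 has a solution with*

- $O((1/\varepsilon)^{d+1}(\log U)^{2d+3+o(1)}\log(1/\delta))$ *words of space and query time, and*
- $O((1/\varepsilon)(\log U)^3\log(1/\delta)/\log\log U)$ *worst-case update time.*

*A query fails with probability at most $\delta$, provided that it and the updates are independent of the random choices.*

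**Proof.** The entries of $(A,B,C)$ are nonnegative integers bounded by $nN^kU^{O(p)}mb^2$. They are thus less than $2^L$ for some $L=\Theta((1/\varepsilon)\log^2U\log\log U)$. By Chebyshev's estimates, there are $O(L/\log L)$ primes, each of size $O(L)$, whose product exceeds $2^L$. For each such prime $q$ and each $\sigma\in[q]^d$, we store the vector

$$T_q[\sigma]=\sum_{s\in S:\ s\equiv\sigma\ (\mathrm{mod}\ q)}c_s\rho_s^k\cdot\big(1,\ v(s),\ \|v(s)\|^2\big)\ \bmod q .$$

We also store $r_0$ and $r$. There are $O(L^{d+1})$ vectors of $m+2$ words each, so the space is $O(L^{d+1}\log U)$.

An update to $s$ adds or subtracts $\rho_s^k\cdot(1,v(s),\|v(s)\|^2)$ in one vector per prime. This takes $O(k+m)=O(m)$ time per prime. The total is $O(mL/\log L)=O((1/\varepsilon)\log^3U/\log\log U)$.

For a query $f$, we compute

$$(A,B,C)\equiv\sum_{\sigma\in[q]^d}f(\sigma)^p\,T_q[\sigma]\pmod q$$

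for each $q$, in $O(\log p+m)=O(\log U)$ time per stored vector. We then recover $(A,B,C)$ by the Chinese remainder theorem and finish Algorithm 1. This requires $O(m)$ reconstructions and arithmetic operations on $O(L)$-bit integers, each taking $O(L^2)$ time by schoolbook methods. So the query time, like the space, is $O(L^{d+1}\log U)=O((1/\varepsilon)^{d+1}(\log U)^{2d+3+o(1)})$.

Finally, we keep $O(\log(1/\delta))$ independent copies and take the returned point with the largest $|f|$. By Lemma 2, the error probability is at most $\delta$. ◀

## 3 Application to ε-Kernels

We first change coordinates by Gaussian elimination, letting the oracle choose the pivots. We then ask for approximate nearest neighbors of points on a surrounding cube. Assume that $S$ is nonempty; the first oracle call detects the other case.

**Algorithm 2:**

0. define the affine functions $\phi_0(x)=1,\ \phi_1(x)=x_1,\ \dots,\ \phi_d(x)=x_d$
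1. for $i=0$ to $d$ do
2. &emsp; $s_i=$ the oracle's answer for $\phi_i$; if it is "zero", skip this index
3. &emsp; replace $\phi_i$ by $\phi_i/\phi_i(s_i)$, and then $\phi_j$ by $\phi_j-\phi_j(s_i)\phi_i$ for all $j>i$
4. for each $g\in\partial[-3,3]^d$ whose coordinates are multiples of $1/\lceil1/\sqrt\varepsilon\rceil$ do
5. &emsp; $s_g=$ the oracle's answer for $f_g(x)=26d-\|g-\phi(x)\|^2$, where $\phi=(\phi_1,\dots,\phi_d)$
6. return the set $Q$ of all points $s_i$ and $s_g$ found

There are $O((1/\varepsilon)^{(d-1)/2})$ oracle calls, and this also bounds $|Q|$.

**Correctness.** Suppose that every call succeeds. The final map $\phi$ is an invertible affine map, since it is composed of a translation, scalings, and shears. For each index $i$ that is not skipped, we have

$$|\phi_i|\le2\text{ on }S,\qquad\phi_i(s_i)=1,\qquad\phi_j(s_i)=0\text{ for all }j>i .$$

Indeed, these hold after iteration $i$, because $\varepsilon\le1/2$. Later iterations only take linear combinations of $\phi_{i+1},\dots,\phi_d$. If $i$ is skipped, then $\phi_i$ vanishes on $S$. In particular, $\phi(S)\subseteq[-2,2]^d$ and $\phi(s_0)=0$.

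Every linear function of $x$ equals $u\cdot\phi(x)$ plus a constant, for some $u$. It thus suffices to compare $w(\phi(Q),u)$ with $W=w(\phi(S),u)$ for every $u$. Setting $u_i=0$ for the skipped indices changes neither width, so we do this. The case $u=0$ is trivial, so we may also assume $\|u\|=1$.

*The width is large.* For every $i\ge1$,

$$|u_i|\le W+2\sum_{1\le j<i}|u_j| .$$

This is trivial if $i$ is skipped, and otherwise follows from $|u\cdot\phi(s_i)-u\cdot\phi(s_0)|\le W$. By induction, $|u_i|\le3^{i-1}W$. Since $\sum_i|u_i|\ge1$, we get $W\ge3^{-d}$.

*The additive loss is small.* Let $s\in S$ maximize $u\cdot\phi(s)$. The ray from $\phi(s)$ in direction $u$ meets $\partial[-3,3]^d$ after a distance $\tau\ge1$. Hence some $g$ in line 4 has the form $g=\phi(s)+\tau u+e$ with $\|e\|^2\le d\varepsilon$. Let $\Delta=\phi(s)-\phi(s_g)$, so that $u\cdot\Delta\ge0$. Since $0<f_g\le26d$ on $S$, the oracle's guarantee gives

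$$
\begin{aligned}
26d\varepsilon\ \ge\ f_g(s)-f_g(s_g)&=\|\Delta+\tau u+e\|^2-\|\tau u+e\|^2\\
&=2\tau\,u\cdot\Delta+\|\Delta+e\|^2-\|e\|^2\ \ge\ 2\,u\cdot\Delta-d\varepsilon .
\end{aligned}
$$

So $u\cdot\Delta\le27d\varepsilon/2$. The same argument applies to $-u$, and therefore

$$w(\phi(Q),u)\ \ge\ W-27d\varepsilon\ \ge\ (1-27d\,3^d\varepsilon)\,W .$$

Running the algorithm with $\varepsilon/(27d\,3^d)$ in place of $\varepsilon$ thus yields an ε-kernel.

**Analysis.** The coefficients of each query result from $O(1)$ arithmetic operations on $O(\log U)$-bit integers. Clearing denominators does not change the valid answers, and it puts the query in the form required by Problem 1.

We keep $d+2$ independent copies of the structure in Theorem 3: one for each execution of line 2, and one for all executions of line 5. The queries to each copy then depend only on the answers of earlier copies, as that theorem requires. We set the error probability per call to $\delta$ divided by the number of calls, and apply the union bound. The total query time is the number of calls times the query time in Theorem 3. This proves:

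▶ **Theorem 4.** *Let $d\ge1$ be a constant and $\varepsilon,\delta\in(0,1/2]$. Suppose that a multiset of at most $U^{O(1)}$ points in $[U]^d$ undergoes insertions and deletions that are independent of the algorithm's random choices. There is a sketch that reports, on request, an ε-kernel of size $O((1/\varepsilon)^{(d-1)/2})$, using*

- $O((1/\varepsilon)^{d+1}(\log U)^{2d+3+o(1)}\log(1/\delta\varepsilon))$ *words of space,*
- $O((1/\varepsilon)(\log U)^3\log(1/\delta\varepsilon)/\log\log U)$ *worst-case update time, and*
- $O((1/\varepsilon)^{(3d+1)/2}(\log U)^{2d+3+o(1)}\log(1/\delta\varepsilon))$ *query time.*

*Each query fails with probability at most $\delta$.*

Since $(3d+1)/2\le2d$ and $2d+3<3d+4$, both alternatives of [7, Theorem 6] follow.

## References

1. P. K. Agarwal, S. Har-Peled, and K. R. Varadarajan. Approximating extent measures of points. *J. ACM*, 51(4):606–635, 2004.
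2. A. Andoni, R. Krauthgamer, and K. Onak. Streaming algorithms via precision sampling. In *Proc. FOCS*, 2011.
3. A. Andoni and H. L. Nguyen. Width of points in the streaming model. In *Proc. SODA*, pages 447–452, 2012.
4. G. Barequet and S. Har-Peled. Efficiently approximating the minimum-volume bounding box of a point set in three dimensions. *J. Algorithms*, 38(1):91–109, 2001.
5. E. M. Bronshteyn and L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Math. J.*, 16:852–853, 1975.
6. T. M. Chan. Faster core-set constructions and data-stream algorithms in fixed dimensions. *Comput. Geom.*, 35(1–2):20–35, 2006.
7. T. M. Chan. Dynamic streaming algorithms for ε-kernels. In *Proc. SoCG*, LIPIcs 51, pages 27:1–27:11, 2016.
8. G. Cormode and S. Muthukrishnan. What's hot and what's not: tracking most frequent items dynamically. *ACM Trans. Database Syst.*, 30(1):249–278, 2005.
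9. R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 10(3):227–236, 1974.
10. S. Ganguly. Counting distinct items over update streams. In *Proc. ISAAC*, pages 505–514, 2005.
11. H. Jowhari, M. Sağlam, and G. Tardos. Tight bounds for $L_p$ samplers, finding duplicates in streams, and related problems. In *Proc. PODS*, 2011.
12. S. Mahabadi, I. Razenshteyn, D. P. Woodruff, and S. Zhou. Non-adaptive adaptive sampling on turnstile streams. In *Proc. STOC*, 2020. arXiv:2004.10969.
13. H. Yu, P. K. Agarwal, R. Poreddy, and K. R. Varadarajan. Practical methods for shape fitting and kinetic data structures using coresets. *Algorithmica*, 52(3):378–402, 2008.
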